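# Multi-Block ADMM as a Continuous Dynamical System: The $O(1/k)$ Rate Fails from Three Blocks On

Claude

*Autonomous unpublished manuscript*

**Abstract.** For large penalties, the alternating direction method of multipliers follows a gradient flow with mass matrix $A^TA$, which converges at the rate $O(1/t)$. This paper asks what happens when the first subproblem is solved one block at a time, so that the method has $N$ blocks in all. The mass matrix is then replaced by its lower triangle, and the exponent of the rate changes. For convex problems with a smooth last block and a large penalty, we prove the rate $O(k^{-\sin(\pi/N)})$, without strong convexity or bounded level sets. We also show that, for every penalty, no dimension-free rate has an exponent above $(1+\frac12\cot^2(\pi/N))^{-1/2}$. The worst-case exponent is therefore less than one for every $N\ge3$, and it is of order $1/N$. The accelerated flow can be exponentially unstable.

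## I. Introduction

Differential equations often explain the convergence rate of an optimization algorithm through a single identity. For the alternating direction method of multipliers (ADMM), the identity found by França, Robinson and Vidal [1] rests on the symmetry of a mass matrix. This symmetry is lost when the variables are updated in more than two blocks. We measure the loss by one angle and show that it forces a fractional convergence exponent, both for the flow and for the algorithm.

### A. Related work

Consider the problem

$$\min_{x,z}\ f(x)+g(z)\quad\text{subject to}\quad z=Ax, \tag{1}$$

and let $V(x)=f(x)+g(Ax)$. Building on the treatment of Nesterov's method in [2], the paper [1] obtained the continuous limits

$$A^TA\,\dot X+\nabla V(X)=0,\qquad A^TA\Big(\ddot X+\frac rt\dot X\Big)+\nabla V(X)=0 \tag{2}$$

of ADMM and of its accelerated variant A-ADMM [3]. It proved that strict minimizers are stable, and that the rates are $O(1/t)$ and $O(1/t^2)$. The first matches the ergodic $O(1/k)$ rate of ADMM [4], whose constant is set by the initial distance to a solution. Nonsmooth and relaxed two-block variants were studied in [5].

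In many applications

$$f(x)=\sum_{j=1}^{N-1}f_j(x_j),\qquad Ax=\sum_{j=1}^{N-1}A_jx_j,$$

and (1) is called a sharing problem. Updating $x_1,\dots,x_{N-1},z$ in turn gives the direct $N$-block ADMM.

For general linear constraints this method can diverge when $N=3$ [6]. Rates of order $1/k$ are known when enough blocks are strongly convex [7]. For sharing problems with smooth $g$ and a large penalty, the augmented Lagrangian decreases, which gives convergence results under compactness or coercivity [8, 9]. The closest result to ours is the $O(1/\epsilon)$ complexity bound of Lin, Ma and Zhang [10] for convex sharing problems, which needs additional hypotheses of coercivity and Kurdyka–Łojasiewicz type.

Those arguments control the iterates through a bounded level set. To our knowledge, without strong convexity, neither a rate in terms of the initial data alone nor an obstruction to such an $O(1/k)$ rate was known for this class.

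### B. Paper contributions

Theorems 2 and 3 show that the $N$-block limits are given by (2) with $A^TA$ replaced by its lower block triangle $M$. Put

$$\kappa=\cot\frac\pi N,\qquad \alpha_N=\frac1{\sqrt{1+\kappa^2}}=\sin\frac\pi N,\qquad \beta_N=\frac1{\sqrt{1+\kappa^2/2}}. \tag{3}$$

Our main results are the following.

- The flow converges at the rate $O(t^{-\alpha_N})$ (Theorem 6). The algorithm converges at the rate $O(k^{-\alpha_N})$ once the penalty is at least twelve times the Lipschitz constant of $\nabla g$, even for nonsmooth $f_j$ (Theorem 7).
- For $N\ge3$, every $\beta>\beta_N$ and every penalty, there is a smooth convex problem with all $A_j=I$ on which the error is at least $ck^{-\beta}$ (Theorem 11). Averaging the iterates does not help.

Thus the best dimension-free exponent lies in $[\alpha_N,\beta_N]$. Note that $\beta_N<\sqrt2\,\alpha_N$.

| $N$ | 2 | 3 | 4 | 6 | 10 |
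|---|---|---|---|---|---|
| $\alpha_N$ | 1 | 0.866 | 0.707 | 0.500 | 0.309 |
| $\beta_N$ | 1 | 0.926 | 0.816 | 0.632 | 0.418 |

We also show that the stability of the accelerated flow fails for every $N\ge3$ (Theorem 8).

### C. Notation

All variables lie in real Hilbert spaces, the $A_j$ are bounded, and $A^T$ is the adjoint of $A$. Define $M_{jl}=A_j^TA_l$ for $l\le j$ and $M_{jl}=0$ for $l>j$. Let $S=\frac12(M+M^T)$, so that

$$\|x\|_S^2:=\langle Sx,x\rangle=\frac12\|Ax\|^2+\frac12\sum_{j=1}^{N-1}\|A_jx_j\|^2. \tag{4}$$

For $N=2$ we have $M=S=A^TA$. We write $\zeta=e^{2\pi i/N}$.

**Assumption 1.** Each $f_j$ is proper, closed and convex, and each $A_j^TA_j$ is boundedly invertible. The function $g$ is convex with $L$-Lipschitz gradient. The function $V$ has a minimizer $x^\star$, with value $V^\star$. In statements about flows, each $f_j$ also has a Lipschitz gradient.

## II. Continuous Dynamical Systems

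### A. ADMM

With penalty $\rho>0$, the $N$-block ADMM is

$$\begin{aligned}
x_{k+1,j}&=\arg\min_{y}\ f_j(y)+\frac\rho2\Big\|\sum_{l<j}A_lx_{k+1,l}+A_jy+\sum_{l>j}A_lx_{k,l}-z_k+u_k\Big\|^2,\\
z_{k+1}&=\arg\min_z\ g(z)+\frac\rho2\|Ax_{k+1}-z+u_k\|^2,\\
u_{k+1}&=u_k+Ax_{k+1}-z_{k+1},
\end{aligned}\tag{5}$$

where $j$ runs from $1$ to $N-1$. Every subproblem is strongly convex. Let $d_{k+1}=x_{k+1}-x_k$ and $s_k=Ax_k-z_k$. Then (5) is equivalent to the optimality conditions

$$-\rho\big(Md_{k+1}+A^T(u_k+s_k)\big)\in\partial f(x_{k+1}),\qquad \rho u_{k+1}=\nabla g(z_{k+1}),\qquad u_{k+1}-u_k=s_{k+1}. \tag{6}$$

We always assume that $x_0\in\operatorname{dom}f$ and $\rho u_0=\nabla g(z_0)$. Any initialization has these properties after one iteration.

**Theorem 2.** *Let $z_0=Ax_0$, and let $X$ solve*

$$M\dot X+\nabla V(X)=0,\qquad X(0)=x_0. \tag{7}$$

*For each $T>0$, we have $\max_{k\le\rho T}\|x_k-X(k/\rho)\|=O(1/\rho)$ as $\rho\to\infty$.*

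*Proof.* The operator $M$ is triangular with invertible diagonal blocks, so (7) has a unique global solution. While the iterates $(x_k,z_k)$ stay in a fixed bounded set, $\rho u_k$ and $\rho s_k$ are bounded. Since the gradients are Lipschitz, (6) gives $d_{k+1}=O(1/\rho)$ and $z_{k+1}-z_k=O(1/\rho)$. Hence

$$\rho s_{k+1}=\nabla g(z_{k+1})-\nabla g(z_k)=O(1/\rho),$$

and (6) becomes $\rho Md_{k+1}+\nabla V(x_k)=O(1/\rho)$. This is Euler's method for (7) with local error $O(\rho^{-2})$. Gronwall's inequality gives the stated estimate. For large $\rho$, that estimate keeps the iterates in a bounded neighborhood of the trajectory up to time $T$. ∎

### B. A-ADMM

For A-ADMM, replace $(x_k,z_k,u_k)$ on the right of (5) by $(\hat x_k,\hat z_k,\hat u_k)$. Here $\hat x_0=x_0$ and

$$\hat x_k=x_k+\gamma_k(x_k-x_{k-1}),\qquad \gamma_{k+1}=\frac{k}{k+r},\qquad r\ge3,$$

and likewise for the other variables.

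**Theorem 3.** *Let $z_0=Ax_0$ and $\delta=\rho^{-1/2}$, and let $X$ solve*

$$M\Big(\ddot X+\frac rt\dot X\Big)+\nabla V(X)=0,\qquad X(0)=x_0,\quad \dot X(0)=0. \tag{8}$$

*For each $T>0$, the A-ADMM iterates satisfy $\max_{k\le T/\delta}\|x_k-X(k\delta)\|=O(\delta)$.*

*Proof.* The optimality conditions are now

$$\rho M(x_{k+1}-\hat x_k)+\nabla f(x_{k+1})+\rho A^T(\hat u_k+\hat s_k)=0,$$

with $\rho u_k=\nabla g(z_k)$ and $s_{k+1}=u_{k+1}-\hat u_k$. On a bounded set they give $d_{k+1}-\gamma_kd_k=O(\delta^2)$. For $k\le T/\delta$, the increments of $x_k$ and $z_k$ are therefore $O(\delta)$, and so is $\rho s_k$. Thus

$$d_{k+1}=\gamma_kd_k-\delta^2M^{-1}\nabla V(x_k)+O(\delta^3).$$

By Bernoulli's inequality, $\gamma_{l+1}\cdots\gamma_k$ lies between $(l/k)^r$ and $\big(\frac{l+r-1}{k+r-1}\big)^r$, which differ by $O(1/k)$. Summing the recursion gives, for $k\ge1$,

$$\frac{d_{k+1}}\delta=-\delta\sum_{l\le k}(l/k)^rM^{-1}\nabla V(x_l)+O(\delta).$$

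The samples $X(k\delta)$ satisfy the same relation, because (8) is equivalent to the well-posed Volterra equation

$$\dot X(t)=-\int_0^t(\tau/t)^rM^{-1}\nabla V(X(\tau))\,d\tau.$$

Gronwall's inequality concludes the proof as before. ∎

## III. The Mass Matrix and Convex Interpolation

Our analysis uses two tools. The first measures the asymmetry of $M$. Its proof is the finite Fourier argument behind the isoperimetric inequality for polygons, cf. [11].

**Lemma 4.** *For all real $a,b$ and all $x,x'$,*

$$|\langle(aS-bM)x,x'\rangle|\le\sqrt{(a-b)^2+b^2\kappa^2}\ \|x\|_S\|x'\|_S.$$

*In particular, with $\alpha=\alpha_N$,*

$$|\langle(S-\alpha M)x,x'\rangle|\le\sqrt{2(1-\alpha)}\ \|x\|_S\|x'\|_S. \tag{9}$$

*Proof.* Put $y_j=A_jx_j$ for $j<N$ and $y_N=-Ax$, and define $y'$ in the same way. Both sequences sum to zero. Let $Y_j=y_1+\dots+y_j$, so that $Y_N=Y_0=0$. Then

$$\langle Sx,x'\rangle=\frac12\sum_{j=1}^N\langle y_j,y_j'\rangle,\qquad \langle Mx,x'\rangle=\sum_{j=1}^N\langle Y_j,y_j'\rangle.$$

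Take Fourier transforms on $\mathbb Z/N\mathbb Z$. The zero mode does not contribute. Since $y_j=Y_j-Y_{j-1}$, for $1\le l<N$ the $l$th mode of $Y$ is that of $y$ multiplied by

$$\frac1{1-\zeta^{-l}}=\frac12\Big(1-i\cot\frac{\pi l}N\Big).$$

The first claim follows from Parseval's identity and $|\cot(\pi l/N)|\le\kappa$. For (9), use $\alpha^2\kappa^2=1-\alpha^2$. ∎

The second tool builds an objective from a prescribed trajectory. This way of producing worst cases comes from performance estimation [12]. The finite case is proved in [12] and the general case in [13].

**Theorem 5** ([12, 13]). *Let $(q_\iota,p_\iota,v_\iota)$ be any family in $\mathcal H\times\mathcal H\times\mathbb R$, where $\mathcal H$ is a real Hilbert space. Suppose that, for all pairs of indices,*

$$v_{\iota'}-v_\iota-\langle p_\iota,q_{\iota'}-q_\iota\rangle\ge\frac1{2\ell}\|p_{\iota'}-p_\iota\|^2. \tag{10}$$

*Then there is a convex $\phi:\mathcal H\to\mathbb R$ with $\ell$-Lipschitz gradient such that $\phi(q_\iota)=v_\iota$ and $\nabla\phi(q_\iota)=p_\iota$ for all $\iota$.*

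## IV. Stability and Convergence Analysis

Throughout this section $\alpha=\alpha_N$.

### A. Analysis of the Dynamical System for ADMM

#### Convergence rate of the flow

We use the Lyapunov function of [1, Theorem 7], with $S$ in place of $A^TA$. It need not decrease, but Lemma 4 limits its growth.

**Theorem 6.** *Every trajectory of (7) satisfies, for all $t_0>0$ and $t\ge0$,*

$$V(X(t))-V^\star\le\Big(1+\frac t{t_0}\Big)^{-\alpha}\Big(V(x_0)-V^\star+\frac{\|x_0-x^\star\|_S^2}{2t_0}\Big).$$

*Proof.* Translate so that $x^\star=0$ and $V^\star=0$. Let $\tau=t+t_0$ and $\mathcal E=\tau V(X)+\frac12\|X\|_S^2$. Along the flow, $\frac d{dt}V(X)=-\|\dot X\|_S^2$, and convexity gives $V(X)\le-\langle M\dot X,X\rangle$. We apply the last inequality to only a fraction $\alpha$ of the term $V(X)$:

$$\begin{aligned}
\dot{\mathcal E}&=V(X)-\tau\|\dot X\|_S^2+\langle S\dot X,X\rangle\\
&\le(1-\alpha)V(X)-\tau\|\dot X\|_S^2+\langle(S-\alpha M)\dot X,X\rangle\\
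&\le(1-\alpha)V(X)+\frac{1-\alpha}{2\tau}\|X\|_S^2=\frac{1-\alpha}\tau\,\mathcal E .
\end{aligned}$$

The last inequality uses (9) and Young's inequality. Hence $\tau^{\alpha-1}\mathcal E$ is nonincreasing, and the claim follows from $V(X)\le\mathcal E/\tau$. ∎

Two remarks are in order.

- For $N=2$ this is the $O(1/t)$ rate of [1].
- If the initial level set lies within $S$-distance $R$ of $x^\star$, Lemma 4 gives $V-V^\star\le R\|\dot X\|_S/\alpha$, and hence $V-V^\star\le R^2/(\alpha^2t)$. Section V shows that for $N\ge3$ no such bound holds with $R$ replaced by a multiple of the initial distance.

#### Convergence rate of the algorithm

The exponent survives discretization at a fixed penalty.

**Theorem 7.** *Let $\rho\ge12L$. There is a constant $C_N$, depending only on $N$, such that the iterates of (5) satisfy*

$$V(x_k)-V^\star+\rho\|Ax_k-z_k\|^2\le\frac{C_N\,\mathcal R_0}{(k+1)^{\sin(\pi/N)}}, \tag{11}$$

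*where $\mathcal R_0=V(x_0)-V^\star+\rho\|x_0-x^\star\|_S^2+\rho\|Ax_0-z_0\|^2$.*

*Proof.* Dividing $f$ and $g$ by $\rho$, we may take $\rho=1$ and $L\le1/12$. Translate so that $x^\star=0$, and let $u^\star=\nabla g(0)$. Add $\langle u^\star,Ax\rangle$ to $f$, subtract $\langle u^\star,z\rangle$ from $g$, and subtract $u^\star$ from each $u_k$. This preserves $V$ and (6). After subtracting constants, $f$ and $g$ are nonnegative and vanish at $0$.

Set $d_0=0$. Below, $C$ depends only on $N$, and we use $\|Ax\|\le\sqrt2\|x\|_S$ from (4).

*Step 1: descent.* Let $W_k=f(x_k)+g(z_k)+\langle u_k,s_k\rangle$. Since $u_k=\nabla g(z_k)$,

$$W_k\le V(x_k)\le W_k+\tfrac L2\|s_k\|^2.$$

By (6), the convexity of $f$, and the convexity and smoothness of $g$,

$$\begin{aligned}
f(x_{k+1})-f(x_k)&\le-\|d_{k+1}\|_S^2-\langle u_k+s_k,Ad_{k+1}\rangle,\\
g(z_{k+1})-g(z_k)&\le\langle u_{k+1},Ad_{k+1}-s_{k+1}+s_k\rangle-6\|s_{k+1}\|^2.
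\end{aligned}$$

Consequently,

$$W_{k+1}-W_k\le-\|d_{k+1}\|_S^2+\langle s_{k+1}-s_k,Ad_{k+1}\rangle+\langle s_{k+1},s_k\rangle-6\|s_{k+1}\|^2. \tag{12}$$

Define

$$H_k=W_k-\langle s_k,Ad_k\rangle+\tfrac12\|d_k\|_S^2+5\|s_k\|^2.$$

Young's inequality gives

$$H_k\ge V(x_k)+\tfrac14\|d_k\|_S^2+2\|s_k\|^2. \tag{13}$$

Let $w_k=\frac12(d_{k+1}+d_k)$, $e_k=\frac12(d_{k+1}-d_k)$ and $\Delta_k=H_k-H_{k+1}$. By (12),

$$\begin{aligned}
\Delta_k&\ge\|w_k\|_S^2+\|e_k\|_S^2+2\langle s_k,Ae_k\rangle-\langle s_{k+1},s_k\rangle+\|s_{k+1}\|^2+5\|s_k\|^2\\
&\ge\|w_k\|_S^2+\tfrac12\big(\|e_k\|_S^2+\|s_k\|^2+\|s_{k+1}\|^2\big),
\end{aligned}\tag{14}$$

where we used $2|\langle s_k,Ae_k\rangle|\le\frac12\|e_k\|_S^2+4\|s_k\|^2$. The coefficient of $\|w_k\|_S^2$ is exactly one, as in the flow, and this is what preserves the exponent.

*Step 2: comparison with the minimizer.* Let $\bar x_k=x_k-\frac12d_k$, so that $\bar x_{k+1}-\bar x_k=w_k$. Put $c_k=A^Ts_k-\frac12Md_k$ and $b_k=\langle c_k,x_k\rangle$. The subgradient inequalities for $f$ and $g$, tested at $0$, give

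$$\begin{aligned}
W_{k+1}&\le\big\langle-Md_{k+1}+A^T(s_{k+1}-s_k),\,x_{k+1}\big\rangle\\
&=-\langle Mw_k,x_{k+1}\rangle+b_{k+1}-b_k-\langle c_k,d_{k+1}\rangle.
\end{aligned}$$

By (14) and Lemma 4, each of $H_k-W_{k+1}$, $\langle c_k,d_{k+1}\rangle$ and $\langle Mw_k,x_{k+1}-\bar x_k\rangle$ is at most $C\Delta_k$ in absolute value. Therefore

$$H_k\le-\langle Mw_k,\bar x_k\rangle+b_{k+1}-b_k+C\Delta_k. \tag{15}$$

*Step 3: the Lyapunov function.* Let $t_k=k+k_0$, with $k_0$ large depending on $N$, and let $\mathcal E_k=t_kH_k+\frac12\|\bar x_k\|_S^2$. Use (14), apply (15) to $\alpha H_k$, and then use (9) and Young's inequality:

$$\begin{aligned}
\mathcal E_{k+1}-\mathcal E_k&\le H_k-t_k\Delta_k+\langle Sw_k,\bar x_k\rangle\\
&\le(1-\alpha)H_k-(t_k-C)\|w_k\|_S^2+\langle(S-\alpha M)w_k,\bar x_k\rangle+\alpha(b_{k+1}-b_k)\\
&\le\frac{1-\alpha}{t_k-C}\,\mathcal E_k+\alpha(b_{k+1}-b_k).
\end{aligned}$$

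By (13),

$$|b_k|\le C\big(\sqrt{H_k}\,\|\bar x_k\|_S+H_k\big)\le Ct_k^{-1/2}\mathcal E_k.$$

For large $k_0$, the quantity $\mathcal F_k=\mathcal E_k-\alpha b_k$ therefore lies between $\mathcal E_k/2$ and $2\mathcal E_k$, and

$$\mathcal F_{k+1}\le\Big(1+\frac{1-\alpha}{t_k}+\frac C{t_k^{3/2}}\Big)\mathcal F_k.$$

Multiplying these inequalities gives $\mathcal E_k\le Ct_k^{1-\alpha}\mathcal E_0$, so $H_k\le Ct_k^{-\alpha}\mathcal E_0$. Since $\mathcal E_0\le C\mathcal R_0$, (13) yields (11). ∎

### B. Analysis of the Dynamical System for A-ADMM

#### Instability

For $N=2$, strict minimizers are stable for the accelerated flow [1, Theorem 8]. For $N\ge3$, the skew part of $M$ produces the flutter instability familiar from mechanical systems with circulatory forces.

**Theorem 8.** *Let $N\ge3$, and take scalar blocks with $A_j=1$ and $f_j(y)=g(y)=y^2/2$. For every $r\ge3$, there are trajectories of (8), starting arbitrarily close to the minimizer, along which $V$ grows exponentially.*

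*Proof.* We have

$$\sum_{l=1}^{N-1}\zeta^l=-1,\qquad (\zeta^{-1}-1)\sum_{l=1}^j\zeta^l=1-\zeta^j. \tag{16}$$

Hence $X_j=\operatorname{Re}(\zeta^jq)$ solves the differential equation in (8) whenever

$$\ddot q+\frac rt\dot q+\omega^2q=0,\qquad \omega^2=1-\zeta^{-1}.$$

The solutions with $\dot q(0)=0$ are the multiples of $t^{-\nu}J_\nu(\omega t)$, where $\nu=(r-1)/2$ and $J_\nu$ is the Bessel function. For $N\ge3$ the number $\omega$ is not real, so every nonzero such solution has $|q(t)|\sim c\,t^{-r/2}e^{|\operatorname{Im}\omega|t}$. Finally, $V(X)=N|q|^2/4$. ∎

## V. A Slow Example

We now show that a fractional exponent is unavoidable. The blocks will sit at the vertices of a regular $N$-gon that turns and expands self-similarly while the objective decreases.

Fix $N\ge3$ and $\beta\in(\beta_N,1)$, and set

$$a=\frac{1-\beta}2,\qquad \mu=\frac{\beta_N(1-\beta)}{1-\beta_N},\qquad \varepsilon=\frac{\kappa\mu}4.$$

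Then $0<\mu<\beta$ and $2a+\mu=\mu/\beta_N$. Squaring the last identity and using (3) gives

$$a(a+\mu)=2\varepsilon^2. \tag{17}$$

Let $\mathcal H=L^2((0,\infty),e^{-\lambda}d\lambda;\mathbb C)$, with Hermitian product $(y,y')=\int\bar y\,y'\,e^{-\lambda}d\lambda$. We regard it as a real Hilbert space with $\langle\cdot,\cdot\rangle=\operatorname{Re}(\cdot,\cdot)$. For $t>0$, define the smooth curves

$$q(t)(\lambda)=t^{\,a-i\varepsilon\lambda},\qquad p(t)=\frac{\dot q(t)}{\zeta^{-1}-1}=-\frac{1-i\kappa}2\,\dot q(t). \tag{18}$$

For two times $t,t'$, write $\sigma=\log(t'/t)$. Then $(q(t),q(t'))=(tt')^a/(1+i\varepsilon\sigma)$. Differentiating this kernel gives

$$\big|\big(q^{(j)}(t),q^{(l)}(t')\big)\big|\le C_{jl}\,\frac{t^{a-j}\,t'^{\,a-l}}{1+|\sigma|} \tag{19}$$

and

$$\langle p(t),q(t')\rangle=t^{-\beta}h(\sigma),\qquad h=\tfrac12e^{a\sigma}(P'-aP),\qquad P(\sigma)=\frac{1+\kappa\varepsilon\sigma}{1+\varepsilon^2\sigma^2}. \tag{20}$$

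The next inequality is what allows $p(t)$ to be the gradient of a convex function at $q(t)$.

**Lemma 9.** *We have $h>0$ on $(-\infty,0]$, $h'(0)=-\mu h(0)$, and $h(\sigma)\le h(0)e^{-\mu\sigma}$ for all $\sigma\in\mathbb R$.*

*Proof.* Let $y=\varepsilon\sigma$, $\theta=1/\kappa$ and $R(y)=(\theta+y)/(1+y^2)$, so that $P=\kappa R(y)$. By (17) and $\mu=4\theta\varepsilon$,

$$\big(e^{\mu\sigma}h\big)'=\tfrac12e^{(a+\mu)\sigma}\big(P''+\mu P'-a(a+\mu)P\big)=\tfrac12\kappa\varepsilon^2e^{(a+\mu)\sigma}\,\big(R''+4\theta R'-2R\big)(y).$$

Here

$$R'=\frac{1-2\theta y-y^2}{(1+y^2)^2},\qquad R''=\frac{2y^3+6\theta y^2-6y-2\theta}{(1+y^2)^3}.$$

Collecting terms,

$$R''+4\theta R'-2R=-\frac{2y}{(1+y^2)^3}\Big[y^2\big(y^2+3\theta y+4\theta^2\big)+\big(y^2-\theta y+4\theta^2\big)+4\Big].$$

Both quadratics have negative discriminant, so the bracket is positive. Thus $e^{\mu\sigma}h$ increases strictly on $(-\infty,0]$, from its limit $0$ at $-\infty$, and decreases on $[0,\infty)$. All three claims follow. ∎

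To treat the algorithm at a fixed penalty, we need room for finite differences. Call $(\tilde q,\tilde p)$ an *admissible pair* if each of $\tilde q-q$ and $\tilde p-p$ has the form

$$t\mapsto\int_0^2\chi(\tau)\,\ddot q(t-\tau)\,d\tau$$

for some bounded measurable complex function $\chi$. The pair $(q,p)$ is admissible.

**Lemma 10.** *Let $(\tilde q,\tilde p)$ be admissible and let $\ell>0$. For all large $t_0$, there is a convex $\phi:\mathcal H\to[0,\infty)$ with $\ell$-Lipschitz gradient such that $\phi(0)=0$ and, for $t\ge t_0$,*

$$\nabla\phi(\tilde q(t))=\tilde p(t),\qquad \phi(\tilde q(t))=\frac\mu\beta h(0)\,t^{-\beta}+O(t^{-\beta-1}).$$

*Proof.* Take $t,t'\ge t_0\ge4$. The constants $c,C>0$ below do not depend on $t_0$. Define

$$\tilde v(t)=-\int_t^\infty\langle\tilde p,\dot{\tilde q}\rangle\,d\tau,\qquad \tilde D(t',t)=\tilde v(t')-\tilde v(t)-\langle\tilde p(t),\tilde q(t')-\tilde q(t)\rangle,$$

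and let $v$ and $D$ be the same quantities for $(q,p)$. By (20) and Lemma 9, $v(t)=\frac\mu\beta h(0)t^{-\beta}$. By (19), $\tilde v(t)=v(t)+O(t^{-\beta-1})$. We verify (10) for the triples $(\tilde q(t),\tilde p(t),\tilde v(t))$ together with $(0,0,0)$.

*The unperturbed margin.* By (20) and Lemma 9,

$$t^\beta D(t',t)=h(0)\Big[1+\frac\mu\beta(e^{-\beta\sigma}-1)\Big]-h(\sigma)\ \ge\ h(0)\Big[1+\frac\mu\beta(e^{-\beta\sigma}-1)-e^{-\mu\sigma}\Big].$$

The last bracket vanishes at $0$ and has derivative $\mu(e^{-\mu\sigma}-e^{-\beta\sigma})$. It is therefore positive for $\sigma\ne0$, has a positive second derivative at $0$, and is asymptotic to $\frac\mu\beta e^{-\beta\sigma}$ as $\sigma\to-\infty$. As $\sigma\to+\infty$, (20) gives $-h(\sigma)\sim\frac{a\kappa}{2\varepsilon}e^{a\sigma}/\sigma$. Together these facts yield

$$D(t',t)\ge c\,t^{-\beta}\Omega(\sigma),\qquad \Omega(\sigma)=\min(\sigma^2,1)\Big(1+e^{-\beta\sigma}+\frac{e^{a\sigma}}{1+|\sigma|}\Big). \tag{21}$$

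*The perturbation.* We claim that

$$|\tilde D(t',t)-D(t',t)|\le\frac C{t_0}\,t^{-\beta}\Omega(\sigma). \tag{22}$$

For $|\sigma|\ge1$, estimating each term by (19) bounds the left side by

$$\frac C{t_0}\Big(t^{-\beta}+t'^{-\beta}+\frac{t^{a-1}t'^{\,a}}{1+|\sigma|}\Big),$$

as required. For $|\sigma|\le1$, use the identity

$$\tilde D(t',t)=\int_t^{t'}\!\!\int_t^\tau\big\langle\dot{\tilde p}(\tau'),\dot{\tilde q}(\tau)\big\rangle\,d\tau'\,d\tau.$$

By (19), the integrand differs from its unperturbed value by at most $Ct^{2a-4}$. Since $|t'-t|\le Ct|\sigma|$, (22) follows.

*The interpolation inequalities.* From $\|\dot{\tilde p}(t)\|\le Ct^{a-2}$ we get

$$\|\tilde p(t')-\tilde p(t)\|^2\le C\min(\sigma^2,1)\min(t,t')^{-\beta-1}\le\frac C{t_0}\,t^{-\beta}\Omega(\sigma).$$

With (21) and (22), this proves (10) for any two points of the curve when $t_0$ is large.

For pairs involving the origin, the left side of (10) is either $\tilde v(t)$ or

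$$\langle\tilde p(t),\tilde q(t)\rangle-\tilde v(t)=\Big(1-\frac\mu\beta\Big)h(0)\,t^{-\beta}+O(t^{-\beta-1}).$$

For large $t_0$ both are at least $ct^{-\beta}$, while the right side is $O(t^{-\beta-1})$. Theorem 5 now provides $\phi$. It is nonnegative because $\phi(0)=0$ and $\nabla\phi(0)=0$. ∎

**Theorem 11.** *Let $N\ge3$, $\beta>\beta_N$ and $L>0$. In each case below there is a problem (1) with blocks in $\mathcal H$, all $A_j=I$, and convex $f_j$ and $g$ with $L$-Lipschitz gradients and minimum value $0$ at $0$, such that the following holds for some $c>0$.*

*(i) Some trajectory of (7) satisfies $V(X(t))-V^\star\ge c(1+t)^{-\beta}$ for all $t\ge0$, and $\|X(t)\|\to\infty$.*

*(ii) For any prescribed $\rho>0$, some run of (5) satisfies $\|x_k\|\to\infty$ and, for all large $k$,*

$$V(x_k)-V^\star\ge ck^{-\beta},\qquad V\Big(\frac1k\sum_{l=1}^kx_l\Big)-V^\star\ge ck^{-\beta}.$$

*Proof.* It suffices to treat $\beta<1$ close to $\beta_N$.

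(i) Apply Lemma 10 to $(q,p)$ with $\ell=L$. Set $f_j(y)=\phi(\zeta^{-j}y)$, $g(z)=\phi(-z)$ and $X_j(t)=\zeta^jq(t_0+t)$. By (16) and (18),

$$AX=-q,\qquad (\nabla V(X))_j=(\zeta^j-1)p,\qquad (M\dot X)_j=(1-\zeta^j)p.$$

So $X$ solves (7). Moreover $V(X)=N\phi(q)$ and $\|X_j(t)\|=(t_0+t)^a$.

(ii) By scaling, take $\rho=1$ and replace $L$ by $\ell=L/\rho$. Define

$$\begin{aligned}
X_j(t)&=\zeta^jq(t),\qquad U(t)=-p(t),\qquad Z(t)=-q(t)+p(t)-p(t-1),\\
\xi_j(t)&=(\zeta^j-1)\int_{t-1}^tp\,d\tau+2p(t-1)-p(t-2).
\end{aligned}$$

Since $p(t-\tau)-p(t)=-\int_0^\tau\dot p(t-\tau')\,d\tau'$, the pairs $(q,\zeta^{-j}\xi_j)$ for $j<N$ and the pair $(-Z,p)$ are admissible. Lemma 10 gives corresponding functions $\phi_1,\dots,\phi_N$ with a common $t_0$. Set $f_j(y)=\phi_j(\zeta^{-j}y)$ and $g(z)=\phi_N(-z)$. Then, for $t\ge t_0$,

$$\nabla f_j(X_j(t))=\xi_j(t),\qquad \nabla g(Z(t))=U(t).$$

Let $(x_k,z_k,u_k)=(X,Z,U)(t)$ with $t=t_0+k$. We have

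$$s_k=U(t)-U(t-1),\qquad u_k+s_k=-2p(t)+p(t-1),\qquad (Md_{k+1})_j=(1-\zeta^j)\int_t^{t+1}p\,d\tau.$$

Thus (6) holds exactly, and this sequence is a run of (5). The claims about $x_k$ follow from $V(x_k)\ge\phi_1(q(t))$ and $\|q(t)\|=t^a$.

For the average, use the tangent plane of $\phi_1$ at $q(t)$. By (19), (20) and the convergence of Riemann sums,

$$V\Big(\frac1k\sum_{l=1}^kx_l\Big)\ge t^{-\beta}\Big[\int_0^1h(\log\tau)\,d\tau-\Big(1-\frac\mu\beta\Big)h(0)+o(1)\Big]\qquad(k\to\infty).$$

As $\beta\downarrow\beta_N$, we have $\mu/\beta\to1$. The integral tends to a positive limit, because the proof of Lemma 9 also applies at $\beta=\beta_N$. So for $\beta$ close to $\beta_N$, the bracket has a positive limit as $k\to\infty$. ∎

The example also settles the matter in $\mathbb R^n$, for bounds that do not depend on $n$.

**Corollary 12.** *Fix $N\ge3$ and a ratio $\rho/L\ge12$. Let $\alpha_N^\star$ be the supremum of the exponents $b$ for which*

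$$V(x_k)-V^\star\le C\,\mathcal R_0\,(k+1)^{-b}$$

*holds with one constant $C$ for all $k$ and all runs of (5) on finite-dimensional problems satisfying Assumption 1. Then*

$$\sin\frac\pi N\ \le\ \alpha_N^\star\ \le\ \Big(1+\frac12\cot^2\frac\pi N\Big)^{-1/2}<1.$$

*Proof.* The first inequality is Theorem 7. For the second, fix a horizon $K$ in Theorem 11(ii). All points and gradients in the first $K$ iterations lie in the complex span of $q(t_0+l)$ and $p(t_0+l)$ for $-2\le l\le K$. This space has real dimension at most $4K+12$. Restricting $f_j$ and $g$ to it changes neither these iterations, nor $V^\star$, nor $\mathcal R_0$. Letting $K\to\infty$ gives $b\le\beta$ for every $\beta>\beta_N$. ∎

## VI. Conclusions

Updating the variables of ADMM in $N$ blocks replaces the mass matrix $A^TA$ by its lower triangle. The skew part of this triangle is at most $\cot(\pi/N)$ times its symmetric part, in the sense of Lemma 4. This gives the rate $O(k^{-\sin(\pi/N)})$ for convex sharing problems with a smooth last block and a large penalty (Theorems 6 and 7).

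The same skew part can carry the iterates away from the minimizers while the objective falls. It rules out a dimension-free $O(1/k)$ bound for every $N\ge3$ and every penalty (Theorem 11). In the regime of Corollary 12, the worst-case number of iterations needed for accuracy $\epsilon$ is $\epsilon^{-\Theta(N)}$. With inertia, the skew part can destroy stability altogether (Theorem 8).

We have not determined $\alpha_N^\star$ exactly; our two bounds differ by a factor smaller than $\sqrt2$. We also do not know whether a single finite-dimensional problem can have an asymptotic rate slower than $1/k$.
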